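# Multi-Step Generalized Policy Improvement without Error Amplification

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-step generalized policy improvement ($h$-GPI) plans for $h$ steps in an approximate model and evaluates the leaves with a library of policies. If $e_h$ bounds the error of one such lookahead, the guarantee of Alegre et al. (2023) allows a loss of $2e_h/(1-\gamma)$. We remove the factor $1/(1-\gamma)$. A controller that is given error bounds and remembers one library index loses at most $2e_h+2\min\{\epsilon,e_h\}\le 4e_h$, from every state and at every time, where $\epsilon$ is the error in the library's values. This bound is always optimal within a factor of two, and its constants are optimal as $h(1-\gamma)\to0$. We show that memory is necessary by computing the exact minimax loss of stationary depth-$h$ planners, which a simple variant of $h$-GPI attains. We also determine the exact worst-case loss of $h$-GPI itself, whose model-error term turns out not to grow with $h$.

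## 1 Introduction

Generalized policy improvement (GPI) turns a library of policies into a policy at least as good as each of them (Barreto et al., 2017). Together with successor features (SFs), it lets a reinforcement learning (RL) agent address a new task without further training. Alegre et al. (2023) combined GPI with $h$ steps of planning in a learned model. Their main theorem compares the resulting policy, $h$-GPI, with the value of an exact $h$-step lookahead. The penalty in that comparison is twice the error of one lookahead, multiplied by the effective horizon $1/(1-\gamma)$.

The multiplier arises because an agent that replans can be misled again at every step. Executing a single plan and then following a library policy forever avoids it, but the benefit of planning then lapses after $h$ steps. We ask for the smallest penalty that can be guaranteed at all times with the same planning depth, and give three answers.

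1. **With one remembered index, the multiplier disappears** (Theorem 1). The new penalty has asymptotically optimal constants, even among randomized controllers with unlimited memory (Theorem 2).
2. **For unmodified $h$-GPI, we find the exact penalty** (Theorem 3). Its model-error term is smaller than the known one by a factor of at least $1+\gamma+\dots+\gamma^{h-1}$.
3. **For stationary planners, we find the exact minimax penalty** and a rule that attains it (Theorem 4). The lower bound holds even if the planner randomizes and knows the library policies' actions.

All proofs are in Appendix A.

## 2 Background

### 2.1 Reinforcement learning

Consider a finite Markov decision process (MDP) with transitions $p$, expected rewards $r$, and discount $\gamma\in(0,1)$. We write $v^\pi,q^\pi$ for the values of a policy and $v^*,q^*$ for the optimal values. For a function $w$ of the state, let

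$$Bw(s,a)=r(s,a)+\gamma\sum_{s'}p(s'|s,a)\,w(s').$$

Let $V=\sup_{\pi,s}v^\pi(s)-\inf_{\pi,s}v^\pi(s)$, where $\pi$ ranges over all policies, including history-dependent ones. Put $H_k=(1-\gamma^k)/(1-\gamma)$. Norms of value functions are maximum norms.

### 2.2 Successor features and GPI

A library is a set $\Pi=\{\pi_1,\dots,\pi_n\}$ of deterministic stationary policies. Define

$$q_0=\max_i q^{\pi_i},\qquad v_k(s)=\max_a q_k(s,a),\qquad q_{k+1}=Bv_k. \tag{1}$$

Thus $q_k=(\mathcal T^*)^k\max_iq^{\pi_i}$, where $\mathcal T^*$ is the Bellman optimality operator. GPI acts greedily with respect to $q_0$. When rewards have the form $r_{\mathbf w}=\boldsymbol\phi\cdot\mathbf w$, the SFs $\boldsymbol\psi^{\pi_i}$ provide the library's values on any task through $q^{\pi_i}=\boldsymbol\psi^{\pi_i}\cdot\mathbf w$.

### 2.3 Model-based RL and $h$-GPI

The agent has estimates $\hat q^{\pi_i}$ and a model $(\hat p,\hat r)$ such that, for all $i,s,a$,

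$$|q^{\pi_i}(s,a)-\hat q^{\pi_i}(s,a)|\le\epsilon,\quad \|p(\cdot|s,a)-\hat p(\cdot|s,a)\|_1\le\epsilon_p,\quad |r(s,a)-\hat r(s,a)|\le\epsilon_r. \tag{2}$$

The MDP, library, estimates and model form an *$(\epsilon,\delta)$-instance* if (2) holds with

$$\epsilon_r+\tfrac12\gamma\epsilon_pV\le\delta .$$

Define $\hat B,\hat q_k,\hat v_k$ as above, using the model and the estimates. By Lemma 1, the error of $\hat q_k$ is at most

$$e_k=\gamma^k\epsilon+H_k\delta .$$

Fix a depth $h\ge1$. The $h$-GPI policy is greedy with respect to $\hat q_h$. Theorem 1 of Alegre et al. (2023) states that

$$q^{h\text{-GPI}}\ \ge\ q_h-\frac{2}{1-\gamma}\Big(\gamma^h\epsilon+H_h(\epsilon_r+\gamma\epsilon_pv^*_{\max})\Big),\qquad v^*_{\max}=\big|\max_{s,a}q^*(s,a)\big|. \tag{3}$$

For nonnegative rewards, $V\le v^*_{\max}$. With $\delta=\epsilon_r+\frac12\gamma\epsilon_pV$, the penalty in (3) is then at least $2e_h/(1-\gamma)$. We use $V$ because, with signed rewards, $v^*_{\max}$ can vanish even though transition errors matter.

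## 3 Multi-step policy improvement with an incumbent

We first specify what a planner of depth $h$ may use and what it must guarantee.

**Definition 1.** *The* view *at $s$ consists of:*

- *the name of $s$;*
- *the model at all states reachable from $s$ under $\hat p$ in at most $h-1$ steps;*
- *the estimates $\hat q^{\pi_i}$ and the actions of every $\pi_i$ at all states so reachable in at most $h$ steps.*

*A* depth-$h$ controller *draws its action from a distribution determined by the view and by a memory content $\omega$. It may update its memory using anything it observes. It is* stationary *if it has no memory.*

A controller is specified for every size of action set and library, and may depend on $\gamma,h,\epsilon,\delta$. States are named by integers.

**Definition 2.** *Let $U_\omega(s)$ be the controller's true expected return from state $s$ with memory $\omega$. For $0\le m\le h$, its* shortfall *is*

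$$\sigma_m=\sup_{s,\omega}\big(v_m(s)-U_\omega(s)\big).$$

*Its* worst-case shortfall *$\bar\sigma_m$ is the supremum of $\sigma_m$ over all $(\epsilon,\delta)$-instances.*

A shortfall bound covers every memory content. It therefore holds after every history, and also after a change of task. The value of taking an action and then handing control to the controller satisfies

$$BU_\omega\ \ge\ q_{m+1}-\gamma\sigma_m\ \ge\ q_m-\gamma\sigma_m. \tag{4}$$

Hence $\sigma_h\le L$ gives a guarantee of the form (3) with penalty $\gamma L$.

Our controller compares a pessimistic value of planning with an optimistic value of the library policy it is following, which we call the *incumbent*. Let

$$z^i_0(s)=\hat q^{\pi_i}(s,\pi_i(s)),\qquad z^i_{k+1}(s)=\hat Bz^i_k(s,\pi_i(s)),$$

and define

$$\ell(s)=\max_{0\le k\le h}\ \max_a\big(\hat q_k(s,a)-e_k\big),\qquad u_i(s)=\min_{k\in\{0,h\}}\big(z^i_k(s)+e_k\big).$$

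> **Definition 3 (incumbent $h$-GPI).** *The memory is $\omega\in\{0,1,\dots,n\}$, where $0$ means that there is no incumbent. Ties are broken in a fixed order. At state $s$:*
>
> 1. *If $\omega=i\ge1$ and $u_i(s)>\ell(s)$, play $\pi_i(s)$ and keep the memory.*
> 2. *Otherwise, take $(k,a)$ attaining $\ell(s)$ and play $a$. If $k\ge1$, set $\omega=0$. If $k=0$, set $\omega$ to an index $i$ with $\hat q^{\pi_i}(s,a)=\hat q_0(s,a)$.*

One decision costs at most $h+1$ calls to the $h$-GPI planner and one $h$-step evaluation of the incumbent. Write $E_m=\min\{e_m,e_h\}$.

**Theorem 1.** *On every $(\epsilon,\delta)$-instance and for every $0\le m\le h$, incumbent $h$-GPI satisfies*

$$U_0\ge v_m-2E_m\qquad\text{and}\qquad \sigma_m\le 2E_m+2E_0 .$$

*In particular,*

$$\sigma_h\le 2e_h+2\min\{\epsilon,e_h\}\le4e_h\qquad\text{and}\qquad\sigma_0\le4\epsilon .$$

> Theorem 1 replaces the multiplier $2/(1-\gamma)$ in (3) by at most $4$. Moreover, the agent is never more than $4\epsilon$ below its best library policy, however large $\delta$ is.

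More memory and randomization bring little further gain.

**Theorem 2.** *Every depth-$h$ controller satisfies the following.*

*(a) For $0\le m\le h$,*

$$\bar\sigma_m\ \ge\ \Big(1-\sqrt{1-\gamma^{h+1}}\Big)^2\big(4\gamma^h\epsilon+2H_m\delta\big).$$

*(b) For any prescribed initial memory $\omega$, the supremum of $v_h(s)-U_\omega(s)$ over $(\epsilon,\delta)$-instances and states is at least $2e_h$.*

Part (b) shows that the bound $U_0\ge v_h-2e_h$ is exactly optimal, and that the bound on $\sigma_h$ is always within a factor of two of optimal. Since $2E_m+2E_0\le4\epsilon+2H_m\delta$, part (a) settles the constants when the lookahead is short relative to the effective horizon.

> As $h(1-\gamma)\to0$, the best possible $\bar\sigma_m$ is $(1+o(1))(4\epsilon+2m\delta)$, uniformly in $\epsilon$, $\delta$ and $m\le h$.

### 3.1 Planning without memory or without error bounds

The original $h$-GPI uses neither memory nor error bounds. Its guarantee can still be sharpened.

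**Theorem 3.** *For $h$-GPI with any tie-breaking rule, and for $0\le m\le h$,*

$$\bar\sigma_m=\frac{2(\gamma^h\epsilon+\delta)}{1-\gamma}.$$

The bound (3) suggests a trade-off in which deeper planning reduces the effect of value error and increases that of model error. In the worst case there is no such trade-off among depths $h\ge1$, because the whole cost of model error is already present at $h=1$.

A stationary planner that knows the error bounds can do better by comparing depths.

> **Definition 4 (depth-adjusted $h$-GPI).** *Let $j=0$ if $\epsilon\le\delta$ and $j=h$ otherwise. Put $\beta=\delta-(1-\gamma)\epsilon+2(\epsilon-\delta)/H_{j+1}$, and play*
>
> $$\pi(s)\in\arg\max_a\ \max_{0\le k\le h}\big(\hat q_k(s,a)+\beta H_k\big).$$

**Theorem 4.** *For $0\le m\le h$, the minimum of $\bar\sigma_m$ over all stationary, possibly randomized, depth-$h$ controllers is*

$$L_m=\begin{cases}2H_m\delta+\dfrac{2\gamma^m\epsilon}{1-\gamma}&\text{if }\epsilon\le\delta,\\[3mm] \dfrac{2e_h}{1-\gamma^{h+1}}&\text{if }\epsilon\ge\delta .\end{cases}$$

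*Depth-adjusted $h$-GPI attains it for all $m$ simultaneously. For deterministic controllers, the lower bound holds already with two actions and two library policies.*

> For fixed $h$, $\delta$ and $\epsilon>0$, every stationary planner has worst-case shortfall at least of order $1/(1-\gamma)$. Theorem 1 is impossible without memory.

Some allowance for error is also needed, even when memory is available.

**Proposition 1.** *If a depth-$h$ controller has $\sigma_h\le0$ on every $(0,0)$-instance, then for each $\delta>0$ it has $\bar\sigma_0\ge\delta/(1-\gamma)$ over $(0,\delta)$-instances.*

### 3.2 Zero-shot transfer

These results also strengthen Theorem 2 of Alegre et al. (2023). In addition to the smaller error term, the task-distance term gains a factor $\gamma^{h+1}$.

**Corollary 1.** *Let each $\pi_i$ be optimal for $r_{\mathbf w_i}$, let the task be $r_{\mathbf w}$, and put $\phi_{\max}=\max_{s,a}\|\boldsymbol\phi(s,a)\|_2$. For every $\omega$, incumbent $h$-GPI satisfies*

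$$q^*-BU_\omega\ \le\ \frac{2\gamma^{h+1}}{1-\gamma}\,\phi_{\max}\min_i\|\mathbf w-\mathbf w_i\|_2+4\gamma e_h .$$

## 4 Numerical comparison

The table evaluates the bounds for $\gamma=0.99$ and $m=h=10$. Its entries are values of the formulas, not measured returns.

| Guarantee | $\epsilon=1,\ \delta=0$ | $\epsilon=1,\ \delta=0.1$ | $\epsilon=0.1,\ \delta=1$ |
|---|---|---|---|
| Earlier penalty, $2e_h/(1-\gamma)$ | 180.9 | 372.1 | 1930.4 |
| $h$-GPI (Theorem 3) | 180.9 | 200.9 | 218.1 |
| Best stationary planner (Theorem 4) | 17.3 | 35.6 | 37.2 |
| Incumbent $h$-GPI (Theorem 1) | 3.6 | 5.7 | 19.5 |

## 5 Discussion and related work

**GPI and SFs.** The setting and the benchmark $q_h$ are those of Alegre et al. (2023), who extend Barreto et al. (2017). Improving on several policies at once also appears in parallel rollout and policy switching (Chang et al., 2004). Thakoor et al. (2022) improve over compositions of library policies, and Nikulski et al. (2026) extend GPI bounds to changes in the dynamics. To our knowledge, (3) was the best guarantee available under assumption (2).

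**Multi-step RL algorithms.** For terminal values close to $v^*$, Lowrey et al. (2019) and Sikchi et al. (2022) state lookahead bounds with denominator $1-\gamma^h$. Denominators of this form are achieved by periodic policies (Scherrer and Lesner, 2012). The example behind Theorem 3 has an optimal library. It shows that, for $h\ge2$, this denominator is not available to a greedy planner that replans at every step. Bhardwaj et al. (2021) give the one-step analogue of the upper bound in Theorem 3, again for terminal values close to $v^*$. They also average lookahead values across depths, as do Evers et al. (2026). Taking an extremum of shifted iterates, as in Definition 4, is a known device for monotone maps (Gaubert and Gunawardena, 2004).

**Model error.** Moldenhauer et al. (2026) obtain horizon-uniform robustness bounds for deterministic control with quadratic costs. Their argument uses stability, whereas Theorem 3 uses the inequality $v_0\le v_1$ supplied by the library. Lobel and Parr (2024) give the tight simulation lemma for evaluating a fixed policy under bounded rewards.

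**Cautious switching.** The ingredients of Definition 3 have precedents. Interrupting a behavior in favor of a better one cannot hurt (Sutton et al., 1999). Switching margins appear as deliberation costs (Harb et al., 2018). Weisz et al. (2022) change a policy only where improvement is certified, and Petrik et al. (2016) penalize model error to improve safely on a baseline. Our contribution is the all-time guarantee for a multi-step planner with a library, together with the lower bounds.

## 6 Conclusions

The factor $1/(1-\gamma)$ in the $h$-GPI theorem can be removed by remembering which library policy is being followed and leaving it only for a certified gain. For stationary planners, and for $h$-GPI itself, we determined the worst-case loss exactly.

**Limitations and future work.** Our optimality statements concern the aggregate model error $\delta$. Smaller bounds may hold for a particular triple $(\epsilon_r,\epsilon_p,V)$. For controllers with memory, the exact constant remains open when $h(1-\gamma)$ is not small. Theorem 2(a) also relies on the requirement that the guarantee hold for every memory content. The two new controllers need valid error bounds, and we have not tested them empirically.

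# Appendix

## A Proofs of theoretical results

The operators $B$ and $\hat B$ are monotone, and adding a constant $c$ to their argument adds $\gamma c$ to the result. We also use $H_{k+1}=1+\gamma H_k$ and $e_{k+1}=\gamma e_k+\delta$.

### A.1 Basic estimates

**Lemma 1.** *On an $(\epsilon,\delta)$-instance:*

*(a) $q_0\le q_1\le\dots\le q^*$.*

*(b) $\|Bw-\hat Bw\|\le\delta$ if $w$ is some $v_k$ or the true value of any policy, possibly history-dependent.*

*(c) Each of $\|\hat q_k-q_k\|$, $\|\hat v_k-v_k\|$ and $\|z^i_k-v^{\pi_i}\|$ is at most $e_k$.*

*Proof.* (a) Since $v^{\pi_i}\le v_0$, we have $q^{\pi_i}=Bv^{\pi_i}\le q_1$ for every $i$. Thus $q_0\le q_1$. Also $q_0\le q^*$. Monotonicity gives the rest.

(b) Each such $w$ takes values in an interval of length $V$. For $v_k$ this follows from $v^{\pi_1}\le v_k\le v^*$. Subtracting the midpoint of the interval gives $|\sum_{s'}(p-\hat p)(s'|s,a)w(s')|\le\epsilon_pV/2$. Multiply by $\gamma$ and add $\epsilon_r$.

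(c) The case $k=0$ follows from (2), and maximizing over actions does not increase errors. By induction and (b),

$$\|\hat B\hat v_k-Bv_k\|\le\|\hat B\hat v_k-\hat Bv_k\|+\|\hat Bv_k-Bv_k\|\le\gamma e_k+\delta=e_{k+1}.$$

The same computation applies with $z_k^i$ and $v^{\pi_i}$ in place of $\hat v_k$ and $v_k$. ∎

### A.2 Proof of Theorem 1

Lemma 1 gives

$$\ell\ge v_m-2E_m,\qquad v^{\pi_i}\le u_i\le v^{\pi_i}+2E_0. \tag{5}$$

Let $D$ be the largest of the numbers $\ell(s)-U_0(s)$ and $v^{\pi_i}(s)-U_i(s)$, over all $s$ and all $i\ge1$. We show that each of them is at most $\gamma D$.

Fix $s$, and let $(k,a)$ be the pair chosen at $s$ under memory $0$. Suppose first that $k\ge1$. The next memory is $0$, and $\hat v_{k-1}\le\ell+e_{k-1}\le U_0+D+e_{k-1}$. By Lemma 1(b),

$$\ell(s)=\hat B\hat v_{k-1}(s,a)-e_k\le\hat BU_0(s,a)+\gamma D-\delta\le BU_0(s,a)+\gamma D=U_0(s)+\gamma D.$$

If instead $k=0$ and the next memory is $i$, then

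$$\ell(s)=\hat q^{\pi_i}(s,a)-\epsilon\le Bv^{\pi_i}(s,a)\le BU_i(s,a)+\gamma D=U_0(s)+\gamma D.$$

Now let the memory at $s$ be any $i\ge1$. If step 1 of Definition 3 applies, then

$$v^{\pi_i}(s)=Bv^{\pi_i}(s,\pi_i(s))\le BU_i(s,\pi_i(s))+\gamma D=U_i(s)+\gamma D.$$

If step 2 applies, then $U_i(s)=U_0(s)$, and so $v^{\pi_i}(s)\le u_i(s)\le\ell(s)\le U_i(s)+\gamma D$.

Hence $D\le\gamma D$, so $D\le0$. By (5), $U_0\ge\ell\ge v_m-2E_m$. For $i\ge1$, either $U_i(s)=U_0(s)$, or step 1 applies and

$$U_i(s)\ge v^{\pi_i}(s)\ge u_i(s)-2E_0>\ell(s)-2E_0\ge v_m(s)-2E_m-2E_0. \qquad ∎$$

### A.3 Transition errors that the library cannot detect

Several lower bounds use two special states. The state $s_\bot$ is absorbing with zero reward. At the state $s_+$, all actions lead to $s_\bot$. Action 2 pays a prize $W>0$, the other actions pay zero, and every library policy plays action 1. The model and the estimates are exact at both states.

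A *lottery towards $y$* is a transition that reaches $y$ with probability $1-2\rho$, both in the MDP and in the model. The model sends mass $\rho$ to each of $s_+$ and $s_\bot$. The MDP sends the whole mass $2\rho$ to $s_+$ if the lottery is *won*, and to $s_\bot$ if it is *lost*.

**Lemma 2.** *Fix $b,R\ge0$. Suppose that lotteries are the only transition errors and that true rewards outside $s_+$ have absolute value at most $R$. Put*

$$C=\frac{R+2b}{1-\gamma},\qquad \rho=\frac{b}{\gamma(W+C)}.$$

*For all large $W$:*

*(a) one can take $\epsilon_p=2\rho$, and $\frac12\gamma\epsilon_pV\le b$;*

*(b) changing a lottery from lost to won changes no $q^{\pi_i}$ and no view;*

*(c) $v_k(s_+)=W$ for all $k\ge0$.*

*Moreover, $\rho\to0$ and $\gamma\rho W\to b$ as $W\to\infty$.*

*Proof.* Credit the prize to the step that enters $s_+$. This adds at most $2\gamma\rho W\le2b$ to that step's expected reward. All policy values outside $s_+$ therefore lie in $[-C,C]$, and $V\le W+C$ once $W\ge C$. This gives (a). Library policies have value zero at both special states, and views do not contain true transitions, which gives (b). Part (c) and the limits are immediate. ∎

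### A.4 Proof of Theorem 2

In both parts the reward model is exact, and we use Lemma 2 with $b=\delta$.

**(a)** Take two actions, and let $\pi_i$ play action $i$ outside $s_+$. Define

$$\kappa=\gamma^h(1-2\rho)^m,\qquad \Lambda=2\gamma\rho W\sum_{k<m}\big(\gamma(1-2\rho)\big)^k,\qquad N=4\kappa\epsilon+\Lambda,$$

and put $\alpha=\sqrt{1-\gamma\kappa}$ and $\xi=\alpha N$. All rewards below, other than the prize, are bounded in absolute value by $R=4\epsilon+2H_m\delta$.

*Instance A.* There are two hubs, $x_1$ and $x_2$. Action $j$ at $x_i$ leads through its own corridor of $h$ states and then to $x_j$. Inside a corridor, both actions have the same effect. The first $m$ of these $h+1$ transitions are lost lotteries, and the others are deterministic.

Call action $j$ at $x_i$ a *switch* if $j\ne i$ and a *stay* otherwise. A switch pays $-\xi$, and all other rewards outside $s_+$ are zero. The estimates are the true library values plus $\epsilon$ on switches and their corridors. They are the true values minus $\epsilon$ on stays and their corridors. At both hubs, $v_m=v^*=0$.

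Suppose that the controller switches with probability at least $\alpha$ at both hubs, for every memory content. The discounted probability of passing from one hub visit to the next is $\gamma\kappa$. Its return is then at most $-\alpha\xi/(1-\gamma\kappa)=-N$, so $\sigma_m\ge N$.

Otherwise, there are a hub $x_i$ and a memory content $\omega$ at which it switches with probability below $\alpha$. We then use a second instance.

*Instance B.* Keep $x_i$, its two corridors and their estimates. Let the corridors end at the corresponding hubs of a renamed copy of A, which shares the special states. Make the lotteries of the switch from $x_i$ won. Set the reward at the last corridor state to $2\epsilon$ for this switch, and to $-2\epsilon$ for the stay.

Library values rise by at most $2\epsilon$ along the switch and fall by at most $2\epsilon$ along the stay, so B is an $(\epsilon,\delta)$-instance. The last corridor states are at depth $h$, so the view at $x_i$ is the same as in A.

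In B, the optimal action values at $x_i$ are $-\xi+2\kappa\epsilon+\Lambda$ for the switch and $-2\kappa\epsilon$ for the stay. Their difference is $N-\xi$. The first is a lower bound on $v_m(x_i)$, since prizes are reached within $m$ steps and a library policy collects the rest. Therefore

$$v_m(x_i)-U_\omega(x_i)\ge(1-\alpha)(N-\xi)=(1-\alpha)^2N.$$

In either case $\bar\sigma_m\ge(1-\alpha)^2N$. Letting $W\to\infty$ proves (a).

**(b)** Take one hub with $n$ actions. Each action leads through its own corridor of $h$ states, by $h$ lost lotteries, and then to $s_\bot$. Rewards outside $s_+$ are zero, and all estimates on the hub and the corridors equal $\epsilon$.

Under memory $\omega$, some action has probability at most $1/n$ at the hub. Make its lotteries won, and pay $2\epsilon$ at its last corridor state. The estimates remain valid, and the hub's view is unchanged. At the hub, $v_h=v^*$, and this value tends to $2e_h$ as $W\to\infty$. The controller obtains at most a fraction $1/n$ of it. Let $n\to\infty$. ∎

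### A.5 Proof of Theorem 3

*Upper bound.* Run the model from the exact library values: let $\tilde v_0=v_0$, $\tilde q_{k+1}=\hat B\tilde v_k$ and $\tilde v_{k+1}=\max_a\tilde q_{k+1}$. Contraction, and Lemma 1(c) with $\epsilon=0$, give

$$\|\tilde q_h-\hat q_h\|\le\gamma^h\epsilon,\qquad\|\tilde v_k-v_k\|\le H_k\delta .$$

In particular, $\tilde v_0=v_0\le v_1\le\tilde v_1+\delta$. Applying the model's optimality operator $h-1$ times yields

$$\tilde v_{h-1}\le\tilde v_h+\gamma^{h-1}\delta. \tag{6}$$

Let $v$ be the true value of $h$-GPI, and let $D=\max_s(\tilde v_h-v)(s)$. If $h$-GPI plays $a$ at $s$, then greediness, (6) and Lemma 1(b) give, in turn,

$$\begin{aligned}\tilde v_h(s)&\le\hat B\tilde v_{h-1}(s,a)+2\gamma^h\epsilon\\&\le\hat Bv(s,a)+\gamma D+\gamma^h\delta+2\gamma^h\epsilon\\&\le v(s)+\gamma D+(1+\gamma^h)\delta+2\gamma^h\epsilon .\end{aligned}$$

Hence $(1-\gamma)D\le(1+\gamma^h)\delta+2\gamma^h\epsilon$, and

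$$v_m-v\le v_h-v\le D+H_h\delta\le\frac{2(\gamma^h\epsilon+\delta)}{1-\gamma}.$$

*Lower bound.* The case $\epsilon=\delta=0$ is trivial. Otherwise fix $0<\Delta<2(\gamma^h\epsilon+\delta)$ and take states $0,\dots,h$. At state $0$, the action *wait* stays there and pays $-\Delta$, while *go* moves to state $1$. From $k\ge1$, both actions move to $\min\{k+1,h\}$. All other rewards are zero. The library consists of the policy that always goes, so $v_m=v^*=0$.

Let $\hat p=p$. Let $\hat r=r+\delta$ at $(0,\text{wait})$ and $\hat r=r-\delta$ elsewhere. Let the estimates be too high by $\epsilon$ at state $h-1$ and too low by $\epsilon$ elsewhere. Then $\hat q_h(0,\text{go})=-H_h\delta-\gamma^h\epsilon$. Waiting once and then going shows that

$$\hat q_h(0,\text{wait})\ge-\Delta+\delta-\gamma H_{h-1}\delta+\gamma^h\epsilon>\hat q_h(0,\text{go}).$$

Thus $h$-GPI waits forever and loses $\Delta/(1-\gamma)$. Let $\Delta\uparrow2(\gamma^h\epsilon+\delta)$. ∎

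### A.6 Proof of Theorem 4: upper bound

The choice of $\beta$ gives $\beta H_{j+1}=\epsilon-\delta+\gamma e_j$, or equivalently

$$\epsilon+\gamma(e_j-\beta H_j)=\delta+\beta. \tag{7}$$

Let $v$ be the true value of depth-adjusted $h$-GPI. Put $w=\max_{0\le k\le h}(\hat v_k+\beta H_k)$ and $D=\max_s(w-v)(s)$. Then

$$\hat v_k\le v+D-\beta H_k\qquad(0\le k\le h). \tag{8}$$

Let $a$ be the action played at $s$, and let $(k,a)$ attain $w(s)$. If $k\ge1$, then (8) and Lemma 1(b) give

$$w(s)=\hat B\hat v_{k-1}(s,a)+\beta H_k\le\hat Bv(s,a)+\gamma D+\beta\le v(s)+\gamma D+\delta+\beta.$$

If $k=0$, use $q_0\le Bv_0$ and $v_0\le v_j\le\hat v_j+e_j$. By (8) and (7),

$$w(s)\le\epsilon+Bv_0(s,a)\le v(s)+\gamma D+\epsilon+\gamma(e_j-\beta H_j)=v(s)+\gamma D+\delta+\beta.$$

So $D\le(\delta+\beta)/(1-\gamma)$. For any $k$ with $m\le k\le h$, we have $v_m\le\hat v_k+e_k$, and (8) gives

$$v_m-v\le e_k+\frac{\delta+\gamma^k\beta}{1-\gamma}=\frac{2\delta}{1-\gamma}+\frac{2\gamma^k(\epsilon-\delta)}{1-\gamma^{j+1}}. \tag{9}$$

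Take $k=m$ if $\epsilon\le\delta$, and $k=h$ otherwise. In both cases the right-hand side equals $L_m$. ∎

### A.7 Proof of Theorem 4: lower bound

Fix a stationary controller, and write $U$ for its value. If it is deterministic, let $n=2$ and $\alpha=0$. Otherwise, let $n\ge2/(1-\gamma)$ and $\alpha=1/n$. We use $n$ actions, and $\pi_i$ plays action $i$ outside $s_+$. At every view, some action has probability at most $\alpha$. Define

$$d=\min\{\epsilon,\delta\},\qquad\lambda=\epsilon-d,\qquad K=\frac{4\epsilon}{1-\gamma},$$

$$g_t=2d+2\gamma^h\lambda\,\mathbf 1[h+1\text{ divides }t],\qquad D_0=0,\qquad D_t=\gamma D_{t-1}+g_t-\alpha K .$$

Note that $g_t\le2\epsilon$. Also $\gamma K+2\epsilon=K-2\epsilon$ and $\alpha K\le2\epsilon$, so

$$(1+\alpha)(\gamma K+2\epsilon)\le K. \tag{10}$$

A *tree instance* is a finite rooted tree in which the actions at each internal state lead deterministically to distinct children, and the leaves are absorbing with zero reward. We require $\hat p=p$, $|\hat r-r|\le d$, and estimates accurate to within $\epsilon$. A state $x$ is *fresh* if

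$$\hat q^{\pi_l}(x,a)-q^{\pi_l}(x,a)\ge\epsilon-2d\quad\text{for all }l,a.$$

At a fresh state, the true values can rise by up to $2\lambda$ without invalidating the estimates.

An *$(i,t)$-tree* is a tree instance with root $x$ such that:

1. $\pi_i$ reaches a leaf after exactly $t$ steps, and the first $t\bmod(h+1)$ states of its path are fresh;
2. $v^{\pi_i}(x)-U(x)\ge D_t$;
3. $|v^\pi(x)-U(x)|\le K$ for every policy $\pi$.

The controller may depend on state names. We therefore call $(i,t)$ *available* if, for every finite set of names, some $(i,t)$-tree avoids that set. A single leaf shows that each $(i,0)$ is available.

**Lemma 3.** *If $(1,t_1),\dots,(n,t_n)$ are available, then $(i,t_i+1)$ is available for some $i$.*

*Proof.* It suffices to construct, for each finite set $F$ of names, an $(i,t_i+1)$-tree avoiding $F$, with $i$ allowed to depend on $F$. Indeed, if every $i$ had an obstructing set $F_i$, applying this to $\bigcup_iF_i$ would give a contradiction.

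Choose $(j,t_j)$-trees, $j=1,\dots,n$, with disjoint names outside $F$ and with roots $y_j$. Add a new root $x\notin F$ whose action $j$ leads to $y_j$, and set

$$r(x,j)=-\gamma U(y_j),\qquad\hat r(x,j)=r(x,j)+d,\qquad\hat q^{\pi_l}(x,j)=q^{\pi_l}(x,j)+\epsilon .$$

Views in the subtrees are unchanged, so every action at $x$ has value zero for the controller. Let $i$ be an action of probability at most $\alpha$ at $x$, and put $t=t_i+1$. Keeping all estimates fixed, make two changes.

- Raise $r(x,i)$ by $2d$.
- If $h+1$ divides $t$, let $y$ be the state that $\pi_i$ reaches $h$ steps after $x$. This state is internal, since $t\ge h+1$. Raise both $r(y,i)$ and $\hat r(y,i)$ by $2\lambda$.

The view at $x$ is unchanged, because $y$ is at depth $h$. Views in the subtrees $j\ne i$ are unchanged too. Reward errors remain at most $d$.

We next check the estimates. True action values can only rise, and at $x$ they rise by at most $g_t\le2\epsilon$. Without the second change, no other state is affected and $x$ is fresh, so property 1 holds. With the second change, the only other affected states are the $h$ states on the path from $y_i$ to $y$. These were fresh, since $t_i\bmod(h+1)=h$, and their values rise by at most $2\lambda$. The estimates thus remain valid, and property 1 now requires no fresh states.

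By property 3 of the subtrees, every policy's action values at $x$ now lie in $[-\gamma K,\gamma K+2\epsilon]$. This includes the controller's policy, however its behavior in subtree $i$ has changed. Its other actions still have value zero, so

$$|U(x)|\le\alpha(\gamma K+2\epsilon)\le\alpha K.$$

Property 3 follows from (10). Finally, $\pi_i$ collects the reward increases, so $v^{\pi_i}(x)\ge\gamma D_{t-1}+g_t$. This gives property 2. ∎

Start from $t_1=\dots=t_n=0$ and apply Lemma 3 repeatedly. Some counter increases infinitely often, one unit at a time. For that index $i$, there are $(i,t)$-trees for all $t$. Along multiples of $h+1$,

$$D_t\longrightarrow\frac{2d-\alpha K}{1-\gamma}+\frac{2\gamma^h\lambda}{1-\gamma^{h+1}}. \tag{11}$$

*The case $\epsilon\ge\delta$.* These trees are $(\epsilon,\delta)$-instances, and $v_m\ge v^{\pi_i}$. By the identity in (9), the limit in (11) is $L_m-\alpha K/(1-\gamma)$. For a deterministic controller, $\alpha=0$. For a randomized one, let $n\to\infty$.

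*The case $\epsilon<\delta$.* Now $d=\epsilon$ and $\lambda=0$. Fix an $(i,t)$-tree and call its root $x_0$. We add states $x_1,\dots,x_m$ in order, using Lemma 2 with $b=\delta-\epsilon$.

Initially, every action at $x_k$ is a lost lottery towards $x_{k-1}$, with true reward $0$ and model reward $\epsilon$. The estimates at $x_k$ equal the true library values plus $\epsilon$. Choose an action of probability at most $\alpha$ at $x_k$. Raise its true reward to $2\epsilon$ and make its lottery won. No view changes, and the estimates remain valid. Since $\epsilon_r=\epsilon$, the result is an $(\epsilon,\delta)$-instance for large $W$.

Put $P=2\epsilon+2\gamma\rho W$, which tends to $2\delta$. By Lemma 2(c),

$$v_k(x_k)\ge P+\gamma(1-2\rho)\,v_{k-1}(x_{k-1}),\qquad U(x_k)\le\alpha P+\gamma(1-2\rho)\,U(x_{k-1}).$$

Subtract, iterate from $v_0(x_0)-U(x_0)\ge D_t$, and let $W\to\infty$. This gives

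$$\bar\sigma_m\ge2(1-\alpha)H_m\delta+\gamma^mD_t .$$

Now apply (11), and let $n\to\infty$ in the randomized case. The right-hand side tends to $2H_m\delta+2\gamma^m\epsilon/(1-\gamma)=L_m$. ∎

### A.8 Proof of Proposition 1

Fix $0<\chi<\delta$, and take states $x_0,\dots,x_{T-1}$ and $x_T=s_\bot$. At $x_t$ with $t<T$, action 1 leads to $s_\bot$ and pays zero. Action 2 pays $-\chi$ and is a lost lottery towards $x_{t+1}$. The only library policy always plays action 1. The estimates and the reward model are exact. Apply Lemma 2 with $b=\delta$, taking $W$ so large that $\gamma\rho W>\chi$. This is a $(0,\delta)$-instance.

For each $t<T$, form a $(0,0)$-instance by taking the model to be the true MDP. If $t+h<T$, also redirect action 2 at $x_{t+h}$ to $s_\bot$, in both the MDP and the model. The library values and the view at $x_t$ are unchanged.

In this exact instance, $v_0=v^*$ at every state that can be occupied $h$ steps after $x_t$. Hence

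$$v_h(x_t)=v^*(x_t)\ge\gamma\rho W-\chi>0=q^*(x_t,1).$$

Since $\sigma_h\le0$ there, the controller must play action 2 with probability one at this view, whatever its memory.

In the original instance its return from $x_0$ is therefore $-\chi\sum_{t<T}(\gamma(1-2\rho))^t$, while $v_0(x_0)=0$. Let $W\to\infty$, $T\to\infty$ and $\chi\uparrow\delta$. ∎

### A.9 Proof of Corollary 1

The action values of any policy under $r_{\mathbf w}$ and $r_{\mathbf w_i}$ differ by at most $\phi_{\max}\|\mathbf w-\mathbf w_i\|_2/(1-\gamma)$. Applying this to $\pi_i$ and to an optimal policy for $r_{\mathbf w}$ gives the bound of Barreto et al. (2017),

$$\|q^*-q_0\|\le\frac{2\phi_{\max}\min_i\|\mathbf w-\mathbf w_i\|_2}{1-\gamma}.$$

By contraction, $\|q^*-q_{h+1}\|\le\gamma^{h+1}\|q^*-q_0\|$. By (4) and Theorem 1, $BU_\omega\ge q_{h+1}-4\gamma e_h$. Combining these inequalities proves the claim. ∎
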